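# A Market-Dependent Exponent for Truth-Telling in Energy Storage Markets with Soft Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electric Vehicles (EVs) can lease their batteries to the grid, but the system operator must rely on them to report when they need to leave. For hard deadlines, Satchidanandan and Dahleh gave an efficient mechanism under which misreporting yields no long-run gain, whatever the other EVs' reports turn out to be. We study how well this guarantee can be approximated over $L$ days when deadlines are soft. We hold the other EVs' reports fixed, average over the operator's randomization, and measure cost when days are independent and identically distributed. Consider a market with bounded costs and a fixed number of dispatch options. Suppose that every false report wastes, in real time, at least $\rho>0$ times the amount by which it distorts the comparison between those options. We construct a mechanism whose excess cost and gain from misreporting are both $O(L^{1-c\rho})$. The dependence of the exponent on $\rho$ is optimal up to a constant factor. For every sufficiently large $T$ divisible by four, we exhibit a two-EV market with $T$ intervals per day in which the best simultaneous bound is $L^{1-\Theta(1/T)}$, even if unbounded penalties are allowed.

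## I. Introduction

A parked EV is useful to the grid only for as long as it stays plugged in. The Independent System Operator (ISO) commits generation a day ahead, before the EV operators know their departure times, and it learns those times only from their reports.

Satchidanandan and Dahleh [1] designed a market for this situation. Each EV bids the distribution of its deadline, and growing penalties force its daily reports to match that bid. Their incentive guarantee is pathwise: for almost every sequence of an EV's own deadlines, and for every sequence of reports by the others, truth-telling maximizes its long-run average utility. They assume hard, independent deadlines, and point to gradually increasing lateness costs and to correlation as possible relaxations.

With hard deadlines, this guarantee holds at every horizon. The ISO can follow the bids, release each EV at its reported deadline, and bill it for the energy it takes away. A truthful EV then has utility zero, and no lie does better. With soft deadlines, it is sometimes efficient to make an EV late. The day-ahead decision now affects a cost that only the EV knows, as the following example shows.

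**Example 1.** One unit of energy is needed in the last interval of the day. The generator can produce it then at cost $1.2$, or produce it early for free if an EV holds it. On half of the days EV 2 can hold it at no cost. On the other days EV 1 must do so, at a lateness cost that is $1$ or $4$ with equal probability. Under independence, storage costs $1.25$ on average and should not be used. Suppose that EV 1 is credited with the saving of $1.2$ whenever it is used.

Call a week *good* if EV 2's absences fall on EV 1's cheap days, and *bad* if they fall on its expensive days. Storage costs $0.5$ per day in a good week and $2$ in a bad one.

Suppose first that the ISO follows the bids and that every week is good. EV 1 can bid that cheap days have probability $0.6$, which triggers storage. It passes a frequency test by relabeling a fifth of its expensive days, and earns $0.7$ per day instead of $0$.

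Suppose instead that the ISO picks the option that was cheaper according to last week's reports, and that good and bad weeks alternate. A truthful EV 1 gets storage in the bad weeks and earns $-0.4$ per day. By swapping its two reports it gets storage in the good weeks and earns $0.35$, without changing its report frequencies. ∎

In both cases the gain from misreporting is linear in the horizon. We ask how small it can be made while the grid is still operated efficiently.

We show that a single quantity, which we call the *responsiveness* $\rho$ of the market, guarantees a polynomial rate. It compares the real-time waste caused by a false report with the distortion that the report causes in the relative costs of the dispatch options. In a market with bounded costs and finitely many options, any $\rho>0$ allows gain and excess cost $O(L^{1-c\rho})$ (Theorem 1). Conversely, there are two-EV markets in which every nearly efficient mechanism has gain $\Omega(L^{1-C\rho})$ (Theorem 2). In those markets $\rho$ is inversely proportional to the number of intervals in a day. Each of them therefore admits a polynomial rate, but the exponent tends to one as the time grid is refined.

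**Notation.** We write $\mathbf y^l=(y_1,\dots,y_l)$ and $u^+=\max(u,0)$. The all-ones vector is $\mathbf 1$, and $\operatorname{osc}\mathbf v=\max_g v(g)-\min_g v(g)$. IID means independent and identically distributed. The constant $C$ may change from line to line.

## II. Related Work

Mechanisms that elicit a distribution and then its realization were introduced in [2], and have recently been applied to electricity markets in [3]. Their first-stage incentives hold in expectation, when the other participants are truthful. Frequency tests in the spirit of [4] give the pathwise guarantee of [1]. The closest work to ours is [5], which extends [1] to general valuations. It assumes independent types, restricts the other players to strategies that avoid infinite penalties, and concerns long-run averages. We allow every sequence of reports by the others and obtain finite-horizon bounds in both directions.

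Work on learning from strategic agents commonly assumes IID values [6] or discounting [7]. For arbitrary type sequences, Huh and Kandasamy [8] obtain exact incentive compatibility with regret $O(L^{(1+h)/2})$ when agents look about $L^h$ rounds ahead, with $h<1$. Following [9], they offset a report's influence on the future by a strict incentive in the present, and we borrow this idea. Our EVs are fully patient, which is the excluded case $h=1$. Theorem 1 gives polynomial rates in that case with approximate incentives, and Theorem 2 shows that exact incentives can be unattainable. The linear lower bound of [10] for patient buyers concerns revenue, whereas ours concerns social cost with unrestricted transfers.

We also use Groves payments [11] and the relation between truthfulness and subgradients [12]. Mixing decisions over geometrically spaced time scales appears in [13], [14]. Lemma 3 is modeled on the classical exponential integrability of the conjugate of a bounded function [15], though we prove it directly.

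## III. Problem Formulation

There are $n_s$ EVs and $L$ days, each divided into $T$ intervals. The demand $d(1),\dots,d(T)$ is known and is the same every day.

### A. EV Deadlines and Cost Functions

On day $l$, EV $i$ has a private deadline $\delta_i(l)$ in a known subset of $\{1,\dots,T\}$. The generator's dispatch $g$ is chosen from a set of $m$ energy sequences, at cost $c^g(g)$.

A *schedule* $\pi$ gives each EV a release time $x_i$ and a storage sequence $h_i(t)\in[0,B_i]$. This sequence starts at $h_i(0)=0$ and is constant from time $x_i$ onward. The reserves supply
$$g_s(t)=d(t)-g(t)+\sum_i\big(h_i(t)-h_i(t-1)\big)$$
at cost $c^s(\mathbf g_s)$, and the schedule is feasible if this cost is finite.

EV $i$ incurs the cost $\ell_i(x_i-\delta_i)-h_i(T)$, where the lateness cost $\ell_i$ is nondecreasing and vanishes on $(-\infty,0]$. We write $\mathcal C(g,\pi,\boldsymbol\delta)$ for the total cost of the generator, the reserves and the EVs. After subtracting a fixed constant, we assume that $|\mathcal C|\le Q$ on feasible schedules.

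### B. The Independent System Operator's Objective

Let $\beta(g,\boldsymbol\delta)=\min_\pi\mathcal C(g,\pi,\boldsymbol\delta)$. We assume that the minimum is attained, and fix a minimizer $\pi^*(g,\boldsymbol\delta)$.

We also assume that, under every dispatch, it is feasible to release any one EV $i$ at time $1$ with an empty battery. The least cost of doing so is denoted by $\beta_{-i}(g,\boldsymbol\delta_{-i})$. Clearly $\beta_{-i}\ge\beta$.

If the deadline vectors are IID across days with joint law $P$, the ISO's target is $L\min_g\mathbb E_P\,\beta(g,\boldsymbol\delta)$. The *excess cost* $R(P)$ of a mechanism is its expected total cost under truthful reporting, minus this target.

### C. The Market Process

Before day $1$, each EV bids a deadline distribution. On each day, the ISO first chooses a dispatch, the EVs then report deadlines $\widehat\delta_i(l)$, and the ISO finally chooses a feasible schedule.

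Decisions may be randomized and may use everything reported so far. Payments may depend on the entire history and need only have finite expectations. An EV's utility is its total payment minus its total cost, averaged over the ISO's randomization.

### D. The Mechanism Design Problem

Fix EV $i$'s true distribution $\theta_i$, its deadlines $\delta_i^L$, and the bids and reports of the other EVs. A *deviation* consists of a bid and a reporting rule. It may use all of these data and the ISO's decisions so far. The *gain from misreporting* is
$$G=\sup\ \mathbb E_{\delta_i^L\ \mathrm{IID}\ \theta_i}\Big[\max_{\widehat{\boldsymbol\delta}_{-i}^L}\ \sup_{\text{deviations}}\big(u_i^{\rm deviation}-u_i^{\rm truth}\big)\Big],\tag{1}$$
where the first supremum is over $i$, $\theta_i$ and the other bids.

This is a finite-horizon form of the first statement of [1, Theorem 1]. As in that statement, the others' reports may be correlated with $\delta_i^L$, and they are the same on both sides of the comparison. Unlike that statement, we average over the ISO's randomization. The problem is to make $G$ and $R$ small together.

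## IV. A Mechanism for Responsive Markets

Let $0<\rho\le1$. We call a market **$\rho$-responsive** if
$$\mathcal C\big(g,\pi^*(g,\widehat{\boldsymbol\delta}),\boldsymbol\delta\big)-\beta(g,\boldsymbol\delta)\ \ge\ \rho\,\operatorname{osc}\big(\beta(\cdot,\boldsymbol\delta)-\beta(\cdot,\widehat{\boldsymbol\delta})\big)\tag{2}$$
for every $g$ and all profiles $\boldsymbol\delta,\widehat{\boldsymbol\delta}$ that differ in one coordinate. The left side is the waste caused by acting on a false report. The oscillation on the right is the largest error that the report causes in the cost difference between two dispatch options. Since there are finitely many profiles, (2) holds for some $\rho>0$ whenever every false report leads to a strictly suboptimal schedule.

We describe the mechanism in units in which $Q=1$. It ignores the distribution bids and always uses the schedule $\pi^*$. It summarizes day $l$ by the vector $\widehat{\mathbf z}_l=-\beta(\cdot,\widehat{\boldsymbol\delta}(l))\in[-1,1]^m$.

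### A. The Value of a Path

Set
$$n=\lfloor\tfrac14\log_2L\rfloor,\qquad \gamma_j=\frac2{j+4m},\qquad \eta=L^{-c\rho},$$
where $c=c(m)\le1/16$ is chosen in Appendix A.

Given a path $\mathbf z\in([-1,1]^m)^L$, pad it with zeros until its length is a multiple of $4^n$. For $j=0,\dots,n$, divide the days into consecutive *blocks of height $j$*, each of length $2^{n+j}$. Let $\mathbf M_I$ be the average of $\mathbf z$ over block $I$. Let $H(\mathbf r)=m/\sum_g r(g)^{-1}$ be the harmonic mean.

For a block of height $0$, put $V_I=\max_gM_I(g)+\eta$. For a block of height $j\ge1$ with earlier half $I'$ and later half $I''$, put
$$W_I=\tfrac12(V_{I'}+V_{I''}),\quad \mathbf r_I=W_I\mathbf 1-\mathbf M_I,\quad V_I=W_I-\gamma_jH(\mathbf r_I),\quad \mathbf f_I=\nabla H(\mathbf r_I).\tag{3}$$
Lemma 1 shows that $\mathbf r_I$ is positive. The *value* of the path is $\Psi(\mathbf z)=\sum_I|I|V_I$, where the sum is over blocks of height $n$.

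### B. The Day-Ahead Lottery

Let $I_j$ be the block of height $j$ that contains day $l$. Let $\mathbf Q_0$ be the unit vector at a maximizer of $\mathbf M_{I_0}$, and define
$$\mathbf Q_j=\big(1-\gamma_j\|\mathbf f_{I_j}\|_1\big)\mathbf Q_{j-1}+\gamma_j\mathbf f_{I_j},\qquad \mathbf q_l=\mathbf Q_n.\tag{4}$$

The lottery $\mathbf q_l$ depends on the future, so the ISO cannot use it. It instead runs (4) on the reported path with every $I_j$ replaced by the preceding block $I_j^-$ of the same height. We denote the resulting iterates by $\mathbf P_j$. The dispatch $g_l$ is drawn from $\mathbf p_l=\mathbf P_n$. During the first $4^n\le\sqrt L$ days, $\mathbf p_l$ is any fixed lottery.

### C. The Payments

On each day, EV $i$ is charged the reported cost of the generator, the reserves and the other EVs. After day $L$ it receives the settlement
$$\Psi(\widehat{\mathbf z})-\sum_l\langle\mathbf p_l,\widehat{\mathbf z}_l\rangle+\min_g\sum_l\beta_{-i}\big(g,\widehat{\boldsymbol\delta}_{-i}(l)\big).\tag{5}$$

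The reasoning behind the mechanism is as follows. Up to a term it cannot affect, a truthful EV earns $\Psi$. This function is convex with subgradient $\mathbf q$, so no lie would pay if the ISO could use $\mathbf q$. By (2), it is enough that $\mathbf p_l$ be within $\rho$ of $\mathbf q_l$ in total variation.

Each of the $n$ time scales carries weight $O(1/n)$, and their prediction errors largely cancel. On every path, the total error exceeds $\rho$ on a fraction of the days that decays exponentially in $\rho n$. The harmonic mean lets the lottery distinguish options whose costs differ by $O(\eta)$, while costing only a factor $1/\eta$ in this tail bound.

**Theorem 1.** *For every $m$ there are constants $c,C>0$ such that the following hold in every $\rho$-responsive market with $m$ dispatch options, for every $L$.*

1. *For every sequence of its own deadlines and every fixed sequence of the others' reports, an EV gains at most $CQ\rho^{-2}L^{1-c\rho}$ by deviating. In particular, $G$ obeys this bound.*
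2. *For all such sequences, a truthful EV has nonnegative expected utility.*
3. *For every joint law $P$, including those with correlated deadlines, $R(P)\le CQL^{1-c\rho}$.*

*Proof.* See Appendix A. ∎

## V. A Matching Lower Bound

We next construct markets in which the exponent of Theorem 1 can be improved only in its constant. Let $N\ge8$ be even and let $T=2N$. The market $\mathcal M_T$ is defined as follows.

- The demand is $0$ in interval $1$ and $3$ in every later interval.
- The reserves absorb energy for free in interval $1$ but cannot supply any. In interval $t\ge2$ they supply between $0$ and $3$ units, at unit price $1+t/N$.
- The generator produces $k\in\{2,3\}$ units in interval $1$ and nothing afterward. The cost is $0$ for $k=2$ and $1+\frac12(\bar s+\frac34)$ for $k=3$, where $\bar s=\frac{N+1}{2N}$.
- EV 1 has capacity $2$, a deadline in $\{1,\dots,N\}$, and lateness cost $\ell_1(u)=(u^+/N)^2$.
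- EV 2 has capacity $1$ and a deadline in $\{1,T\}$. It incurs cost $3$ if it is late.

The price of reserves rises through the day, so the ISO keeps EV 1 past its deadline, and keeps it longer when it carries more energy. The amount that it carries depends on both the dispatch and EV 2's deadline.

The proof varies the correlation between the two deadlines while keeping both marginals fixed. Efficiency forces EV 1's utility to be higher by $\Omega(L)$, on average, under a persistent correlation of random sign than under independence.

We then remove the persistence in stages. Each stage splits every block of days into $K$ parts and rerandomizes the parts from first to last. The ISO cannot tell in which direction the current part is being moved, so a stage changes the utility bound by only $O(L/T+KTG)$. We can afford a number of stages proportional to $T$. Blocks of a single day are therefore reached with $K=L^{O(1/T)}$.

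**Theorem 2.** *There are absolute constants $c,C,T_0>0$ such that the following hold for every $T\ge T_0$ divisible by four.*

1. *The market $\mathcal M_T$ is $(2/T)$-responsive, with $m=2$ and $Q=9$.*
2. *There are two product laws $P^+,P^-$ such that, for every $L$, every mechanism with $R(P^\pm)\le10^{-9}L$ has*
$$G\ge cT^{-2}L^{1-C/T}.$$
3. *Let $\alpha_T$ be the supremum of those $\alpha$ for which $\mathcal M_T$ admits mechanisms with $G+\sup_PR(P)=O(L^{1-\alpha})$ as $L\to\infty$. Then*
$$c/T\le\alpha_T\le C/T.$$

*Proof.* See Appendix E. ∎

The lower bound places no restriction on penalties or subsidies. It also allows the ISO to waste any amount of energy once the reports look atypical. In its proof, EV 2 is always truthful. EV 1's deviations use only the day-by-day correlation, its current deadline and EV 2's current report. The chronology in [1, Fig. 1] allows an EV to see that report.

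## VI. Extensions

*Infinite horizons.* Restart the mechanism on epochs of lengths $1,2,3,\dots$. The error bounds of Theorem 1 then sum to $o(L)$ over the first $L$ days, and an unfinished epoch contributes $O(\sqrt L)$. The lottery terms in (7) below are bounded martingale differences, so their averages vanish almost surely. Hence, in a responsive market and against any fixed reports of the others, truth-telling is almost surely individually rational and at least as good as any given deviation in long-run average utility. For IID days, the strong law of large numbers applied to the epochs shows that the long-run average cost is optimal. These conclusions allow deadlines that are both soft and correlated.

*Unresponsive markets.* As in [8], [9], strict incentives can be added at a cost. Suppose that a fallback rule, feasible under every dispatch, lets each EV's report select from a fixed priced menu. Suppose also that the truthful selection beats every other by at least $\kappa Q$, where $0<\kappa\le1$. After receiving each day's reports, use the fallback with probability $\epsilon$, and multiply (5) by $1-\epsilon$. Oscillations are at most $4Q$, so the proof of the first statement of Theorem 1 applies with $\rho=\epsilon\kappa/4$. The excess cost rises by at most $2\epsilon QL$.

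We have not determined the constants in the exponent or their dependence on $m$. Theorem 1 also does not cover EVs that change their reports in reaction to another EV's deviation.

## VII. Conclusion

We have measured how closely a storage market with soft deadlines can approach the pathwise incentive guarantee of [1]. With bounded costs and a fixed number of dispatch options, responsiveness $\rho$ suffices for gain and excess cost $O(L^{1-c\rho})$. A family of two-EV markets shows that this dependence on $\rho$ is optimal up to a constant factor. In that family the best rate is $L^{1-\Theta(1/T)}$, so no exponent below one works at every time resolution.

## Appendix A. Proof of Theorem 1

In Appendices A–D, $Q=1$ and constants depend only on $m$. We use three lemmas, each valid for every path and every $\eta\in(0,1]$.

**Lemma 1.** *The vectors $\mathbf r_I$ are positive, and $\mathbf p_l,\mathbf q_l$ are probability vectors. Moreover, $\Psi(\mathbf z)\ge\max_g\sum_lz_l(g)$, and for any two paths,*
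$$\Psi(\mathbf z)\ge\Psi(\widehat{\mathbf z})+\sum_l\langle\mathbf q_l(\widehat{\mathbf z}),\mathbf z_l-\widehat{\mathbf z}_l\rangle.\tag{6}$$

*Proof.* See Appendix B. ∎

For the analysis, order the blocks of each height cyclically, so that every block $I$ has a predecessor $I^-$ and a successor $I^+$. Define
$$\mathbf D_I=\mathbf f_I-\mathbf f_{I^-},\qquad \Xi_l=\max_{1\le k\le n}\Big\|\sum_{j=1}^k\mathbf D_{I_j}\Big\|_\infty,$$
where $I_j$ is again the block of height $j$ containing day $l$.

**Lemma 2.** *If $n\ge3$ and $l>4^n$, then $\|\mathbf p_l-\mathbf q_l\|_1\le C(1+\Xi_l)/n$.*

*Proof.* See Appendix C. ∎

**Lemma 3.** *If $n\ge3$, then for every $\xi$ at most $CLn^2\eta^{-1}e^{-\xi/C}$ days have $\Xi_l>\xi$.*

*Proof.* See Appendix D. ∎

Fix EV $i$, its deadlines and the others' reports. Let $\mathbf z_l=-\beta(\cdot,[\delta_i(l),\widehat{\boldsymbol\delta}_{-i}(l)])$, and let $\widehat{\mathbf z}$ be the path produced by a deviation. Write $o_l=\operatorname{osc}(\mathbf z_l-\widehat{\mathbf z}_l)\le4$.

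By (2), the EV's utility on day $l$ is at most $z_l(g_l)-\rho o_l$. It cannot affect the last term of (5). Apart from that term, its realized total utility is at most
$$\Psi(\widehat{\mathbf z})+\sum_l\big[\langle\mathbf p_l,\mathbf z_l-\widehat{\mathbf z}_l\rangle-\rho o_l\big]+\sum_l\big[z_l(g_l)-\langle\mathbf p_l,\mathbf z_l\rangle\big],\tag{7}$$
with equality if it is truthful. The last sum has mean zero because $\mathbf z$ is fixed.

A truthful EV therefore has expected utility $\Psi(\mathbf z)+\min_g\sum_l\beta_{-i}(g,\widehat{\boldsymbol\delta}_{-i}(l))$. This is nonnegative by Lemma 1 and $\beta_{-i}\ge\beta$, which proves the second statement.

For probability vectors, $\langle\mathbf p-\mathbf q,\mathbf v\rangle\le\frac12\|\mathbf p-\mathbf q\|_1\operatorname{osc}\mathbf v$. By (6), the first two terms of (7) are thus at most
$$\Psi(\mathbf z)+4\,\#\{l:\|\mathbf p_l-\mathbf q_l\|_1>2\rho\},$$
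where both lotteries are computed on $\widehat{\mathbf z}$.

If $n<3$, then $L$ is bounded and the remaining statements hold for large $C$. Otherwise, Lemmas 2 and 3 and $n\ge\frac14\log_2L-1$ bound the count by
$$\sqrt L+CLn^2\eta^{-1}L^{-3c\rho}$$
for a sufficiently small $c=c(m)\le1/16$. Since $\eta=L^{-c\rho}$ and $n^2\le C\rho^{-2}L^{c\rho}$, the first statement follows.

For the third statement, let $\bar{\mathbf z}=\mathbb E_P\,\mathbf z_l$, and let $z^*=\bar z(g^*)$ be its largest entry. Consider the event that $\|\mathbf M_I-\bar{\mathbf z}\|_\infty\le\eta$ for every block of height $0$ inside $\{1,\dots,L\}$. By Hoeffding's inequality, it fails with probability at most $2mL\exp(-2^n\eta^2/2)\le C/L$.

On this event, every higher block inside $\{1,\dots,L\}$ has $z^*-\eta\le W_I\le z^*+2\eta$. Hence $r_I(g^*)\le3\eta$, and $z^*-\bar z(g)\le r_I(g)+2\eta$ for every $g$. Homogeneity of $H$ gives
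$$\langle\mathbf f_I,\mathbf r_I\rangle=H(\mathbf r_I)\le m\,r_I(g^*)\le3m\eta.$$
Since $\|\mathbf f_I\|_1\ge1$ by (8) below, the lottery $\mathbf f_I/\|\mathbf f_I\|_1$ has mean value at least $z^*-(3m+2)\eta$. The same holds for $\mathbf P_0$.

For $l>4^n$, the lottery $\mathbf p_l$ is a mixture of these lotteries and is independent of day $l$'s deadlines. Therefore $R(P)\le C\eta L+C\sqrt L\le CL^{1-c\rho}$. ∎

## Appendix B. Proof of Lemma 1

The harmonic mean is concave on the positive orthant and satisfies $H(\mathbf r)\le m\min_g r(g)$. Its gradient satisfies
$$\partial_gH(\mathbf r)=m\Big(\frac{r(g)^{-1}}{\sum_{g'}r(g')^{-1}}\Big)^2,\qquad 1\le\|\nabla H\|_1\le m.\tag{8}$$

Put $\mathbf a_I=V_I\mathbf 1-\mathbf M_I$. At height $0$ its entries lie in $[\eta,3]$. At height $j\ge1$, induction gives
$$\mathbf r_I=\tfrac12(\mathbf a_{I'}+\mathbf a_{I''}),\qquad (1-m\gamma_j)\,\mathbf r_I\le\mathbf a_I\le\mathbf r_I.\tag{9}$$
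Since $m\gamma_j\le\frac12$, all entries of $\mathbf a_I$ and $\mathbf r_I$ lie in $(0,3]$. In particular $V_I\ge\max_gM_I(g)$, which gives the lower bound on $\Psi$. By (8), recursion (4) preserves probability vectors.

Mark quantities computed on $\widehat{\mathbf z}$ with a hat. Concavity of $H$ yields
$$V_I-\widehat V_I\ge\big(1-\gamma_j\|\widehat{\mathbf f}_I\|_1\big)(W_I-\widehat W_I)+\gamma_j\langle\widehat{\mathbf f}_I,\mathbf M_I-\widehat{\mathbf M}_I\rangle.$$
The first coefficient is nonnegative. Starting from the subgradient inequality for the maximum at height $0$, induction gives
$$|I|\,(V_I-\widehat V_I)\ge\sum_{l\in I}\langle\widehat{\mathbf Q}_j(l),\mathbf z_l-\widehat{\mathbf z}_l\rangle.$$
Summing over blocks of height $n$ proves (6). ∎

## Appendix C. Proof of Lemma 2

Define linear maps $A_j\mathbf v=\mathbf v-\langle\mathbf 1,\mathbf v\rangle\mathbf P_{j-1}$. Subtracting the two recursions gives
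$$\mathbf Q_j-\mathbf P_j=\big(1-\gamma_j\|\mathbf f_{I_j}\|_1\big)(\mathbf Q_{j-1}-\mathbf P_{j-1})+\gamma_jA_j\mathbf D_{I_j}.$$
Let $\Gamma_j=\prod_{i=j+1}^n(1-\gamma_i\|\mathbf f_{I_i}\|_1)$ and $w_j=\gamma_j\Gamma_j$. Then
$$\mathbf q_l-\mathbf p_l=\Gamma_0(\mathbf Q_0-\mathbf P_0)+\sum_{j=1}^nw_jA_j\mathbf D_{I_j}.\tag{10}$$

Using $\|\mathbf f_I\|_1\ge1$ and $1-2/k\le(1-1/k)^2$, we obtain
$$\Gamma_j\le\Big(\frac{j+4m}{n+4m}\Big)^2,\qquad \frac{w_{j-1}}{w_j}\le\frac{j+4m-2}{j+4m-1}<1.$$
Thus $w_j$ is increasing, $w_n\le2/n$, $w_j\gamma_j\le4/n^2$ and $\Gamma_0\le C/n$.

In the $\ell_1$ operator norm, $\|A_j\|\le2$ and $\|A_{j+1}-A_j\|=\|\mathbf P_j-\mathbf P_{j-1}\|_1\le2m\gamma_j$. Summation by parts now bounds the norm of the sum in (10) by
$$m\,\Xi_l\Big(4w_n+2m\sum_jw_j\gamma_j\Big)\le C\,\Xi_l/n.\qquad ∎$$

## Appendix D. Proof of Lemma 3

Fix a coordinate, a sign and an index $k\le n$. Write $f_I$ and $D_I$ for that coordinate of $\mathbf f_I$ and $\mathbf D_I$, multiplied by that sign. Let $S$ be the set of days of the padded horizon on which $\sum_{j\le k}D_{I_j}>\xi$.

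Suppose that $S$ is nonempty and contains a fraction $e^{-\mathcal H}$ of the days. Let $\mu$ be the uniform distribution on $S$, and put
$$\mathcal E=\mathcal H+\ln(n/\eta),\qquad B_j=\sum_{I\text{ of height }j}\mu(I)D_I.$$
We will prove that
$$\sum_{j=1}^n|B_j|\le C\mathcal E.\tag{11}$$
Averaging over $S$ gives $\xi<\sum_{j\le k}B_j$, so (11) implies $e^{-\mathcal H}\le(n/\eta)e^{-\xi/C}$. A union bound over the $2mn$ choices then proves the lemma.

*Step 1: changes between heights.* Write $\mu(I')=\frac12(1+t_I)\mu(I)$, with $t_I=0$ if $\mu(I)=0$. The relative entropy of $\mu$ with respect to the uniform distribution is $\mathcal H$. The chain rule and Pinsker's inequality give
$$\sum_I\mu(I)t_I^2\le2\mathcal H,\tag{12}$$
where the sum is over blocks of positive height.

For each option $g$, (9) allows us to write $a_{I'}(g)=(1+d_I(g))r_I(g)$ and $a_{I''}(g)=(1-d_I(g))r_I(g)$, with $|d_I(g)|<1$. We use $\ln(1+d)\le d-d^2/4$ for $|d|<1$, together with $\ln r_I\le\ln a_I+2m\gamma_j$. Suppressing $g$,
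$$\begin{aligned}\tfrac{1+t_I}2\ln a_{I'}+\tfrac{1-t_I}2\ln a_{I''}&\le\ln r_I+t_Id_I-\tfrac14d_I^2\\&\le\ln a_I+2m\gamma_j+2t_I^2-\tfrac18d_I^2.\end{aligned}$$
Multiply by $\mu(I)$ and sum over all blocks of positive height. The logarithms telescope. Since $a_I\ge\eta$ at height $0$ and $a_I\le3$ at height $n$,
$$\sum_I\mu(I)d_I(g)^2\le C\mathcal E.\tag{13}$$

For $I$ of height $1\le j<n$, let $\bar I$ be the block of height $j+1$ containing it, and put $\Delta_I=f_I-f_{\bar I}$. By (9), $\ln r_I(g)-\ln r_{\bar I}(g)$ is within $2m\gamma_j$ of $\ln(1\pm d_{\bar I}(g))$. By (8), $f_I$ is a bounded Lipschitz function of $\ln\mathbf r_I$. Hence
$$|\Delta_I|\le C\Big(\gamma_j+\sum_g|d_{\bar I}(g)|\Big),$$
where boundedness covers the case in which some $|d_{\bar I}(g)|$ exceeds $\frac12$.

Define the following quantities, each sum being over the blocks of height $j$:
$$\tau_j^2=\sum\mu(I)t_I^2,\quad s_j^2=\sum\mu(I)\Delta_I^2,\quad e_j^2=\sum\mu(I)D_I^2,\quad u_j^2=\sum\big(\sqrt{\mu(I)}-\sqrt{\mu(I^+)}\big)^2.$$
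By (12), (13) and $\sum\gamma_j^2\le C$, both $\sum_j\tau_j^2$ and $\sum_js_j^2$ are at most $C\mathcal E$.

*Step 2: changes between neighbors.* Since $|\sqrt{1+t}-1|\le|t|$, the vectors $(\sqrt{\mu(I)})_I$ and $(\sqrt{\mu(\bar I)/2})_I$ at height $j$ are within $\tau_{j+1}$ in Euclidean norm. The second vector takes equal values on the two halves of each block. Therefore
$$u_j\le u_{j+1}/\sqrt2+2\tau_{j+1}.\tag{14}$$

We also have the identity
$$D_I=\Delta_I-\Delta_{I^-}+\mathbb 1\{I\text{ is the earlier half of }\bar I\}\,D_{\bar I}.\tag{15}$$
In $L^2(\mu)$, its three terms have norms at most $s_j$, $s_j+Cu_j$ and $e_{j+1}/\sqrt2+C\tau_{j+1}$, respectively. Here we used that $\Delta$ and $D$ are bounded. Thus
$$e_j\le e_{j+1}/\sqrt2+C(s_j+u_j+\tau_{j+1}).\tag{16}$$

Both $u_n$ and $e_n$ are at most $C$. Taking Euclidean norms over $j$ in (14) and then in (16) shows that $\sum_ju_j^2$ and $\sum_je_j^2$ are at most $C\mathcal E$.

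*Step 3: cancellation.* Summing (15) against $\mu$ gives
$$B_j-\tfrac12B_{j+1}=\sum_{I\text{ of height }j}\big(\mu(I)-\mu(I^+)\big)\Delta_I+\tfrac12\sum_{I\text{ of height }j+1}\mu(I)t_ID_I.$$
Apply $|x^2-y^2|\le2x|x-y|+(x-y)^2$ to $x=\sqrt{\mu(I)}$ and $y=\sqrt{\mu(I^+)}$. The Cauchy–Schwarz inequality then yields
$$|B_j|\le\tfrac12|B_{j+1}|+2s_ju_j+Cu_j^2+\tfrac12\tau_{j+1}e_{j+1}.$$
Summing over $j$ and using $|B_n|\le C$ proves (11). ∎

## Appendix E. Proof of Theorem 2

From here on, all constants are absolute. Write $s=\delta_1/N$ and $x=x_1/N$. Let $b=1$ if $\delta_2=T$ and $b=-1$ otherwise. Put $\lambda=1$ if $(k,b)=(2,1)$, and $\lambda=2$ otherwise.

**Lemma 4.** *The market $\mathcal M_T$ satisfies the assumptions of Section III with $Q=9$, and is $(1/N)$-responsive. Up to a fixed constant,*
$$\beta(k,\boldsymbol\delta)=c^g(k)-k-(1+b)-\lambda s-\lambda^2/4.\tag{17}$$
*The waste $e=\mathcal C-\beta$ of any feasible schedule satisfies*
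$$|2(x-s)^+-\lambda|\le2\sqrt e.\tag{18}$$

*Proof.* See Appendix F. ∎

For $|y|\le\frac12$, let $X$ have density $\varphi_y(t)=1+y(2t-1)$ on $[0,1]$, with distribution function $F_y(t)=t-yt(1-t)$. Let $\nu_y$ be the law of $\lceil NX\rceil/N$. It is affine in $y$, and its mean is $\bar s+\sigma y$, where $\sigma=(1-N^{-2})/6\in[\frac18,\frac16]$.

**Lemma 5.** *Let $y,y'\in[-\frac12,\frac12]$ and $d=y'-y$. Put $w_y(t)=t(1-t)/\varphi_y(t)$. There is a coupling of $s\sim\nu_y$ and $s'\sim\nu_{y'}$ such that*
$$\mathbb E|s'-s|\le\frac{|d|}4,\qquad \mathbb E(s'-s)^2\le\frac{d^2}8+\frac{|d|}{4N},$$
$$\big|\mathbb E[s'-s\mid s]-d\,w_y(s)\big|\le C\Big(d^2+\frac{|d|}N\Big).$$

*Proof.* See Appendix G. ∎

Lemma 4 is the first statement of the theorem. The third follows from the first two and Theorem 1. It remains to prove the second.

Let $A=10^{-3}$ and $N\ge1/A$. Under $P^\pm$, let $b$ be a fair sign and let $s\sim\nu_{\pm A^2}$ independently. Fix a mechanism with $R(P^\pm)\le A^3L$.

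*Step 1: imitation.* By an *environment* we mean a law of the deadlines with three properties:

- The days are independent and each $b_l$ is a fair sign.
- Given $b_l$, the law of $s_l$ is one of the $\nu_y$.
- The marginal law of $s_l$ is the same on all days.

Let $U$ and $U'$ be EV 1's expected utilities in two environments when both EVs are truthful.

In the second environment, EV 1 can imitate the first. It submits the first environment's bid. On day $l$ it sees its true deadline $s'_l$ and the sign $b_l$, and samples its report $s_l$ from the coupling of Lemma 5. The ISO then sees exactly the first environment, so only EV 1's lateness cost differs from that in $U$.

The derivative of $((x-s)^+)^2$ in $s$ is $2$-Lipschitz. EV 1's true deadlines are IID, so (1) applies and gives
$$U'\ge U+\sum_l\mathbb E\big[2(x_l-s_l)^+(s'_l-s_l)-(s'_l-s_l)^2\big]-G.\tag{19}$$
Here $x_l$ is EV 1's normalized release time on day $l$.

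For $\mathbf y\in[-A,A]^L$, consider the environment in which $s_l$ has law $\nu_{b_ly_l}$ given $b_l$. Its marginal is $\nu_0$ on every day. Let $U(\mathbf y)$ be EV 1's truthful utility there, and define
$$\Lambda_l(\mathbf y^l)=\mathbb E\big[2(x_l-s_l)^+\,b_l\,w_{b_ly_l}(s_l)\big]$$
in that environment. We have $|\Lambda_l|\le2$. This quantity depends only on $\mathbf y^l$, because the bids do not depend on $\mathbf y$ and the ISO does not see later reports.

Given $(s_l,b_l)$, the variable $s'_l$ is independent of $x_l$. Thus (19) and Lemma 5 give, with $d_l=y'_l-y_l$,
$$U(\mathbf y')\ge U(\mathbf y)+\sum_l\Lambda_l(\mathbf y^l)\,d_l-C\sum_l\Big(d_l^2+\frac{|d_l|}N\Big)-G.\tag{20}$$

*Step 2: persistent correlation is valuable.* Let $U^\pm$ be the truthful utilities under $P^\pm$. Let $\kappa^\pm$ be the corresponding expected fractions of days with $k=2$.

By (17), $k=3$ is better under $P^+$ and $k=2$ is better under $P^-$, in each case by $\sigma A^2/2$ per day. The dispatch is independent of the current deadlines. The excess cost is therefore the expected total waste plus $\sigma A^2/2$ times the expected number of wrong dispatches. It follows that
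$$\kappa^+\le16A,\qquad 1-\kappa^-\le16A,\qquad \sum_l\mathbb E\,e_l\le A^3L\ \text{ under both laws}.\tag{21}$$

For $|y|\le A$, let the environment $y\mathbf 1$ imitate $P^\pm$. By (18), each summand of (19) is at least
$$\mathbb E\big[\lambda_l(s'_l-s_l)-e_l-2(s'_l-s_l)^2\big].$$
Lemma 5 gives $\mathbb E(s'_l-s_l)^2\le A^2$. Since $\mathbb E[s'_l-s_l\mid b_l,k_l]=\sigma(b_ly\mp A^2)$, we also have
$$\mathbb E[\lambda_l(s'_l-s_l)]\ge-\tfrac\sigma2\,y\Pr(k_l=2)-2\sigma A^2.$$
Consequently,
$$U(y\mathbf 1)\ge U^\pm-L\big(\tfrac\sigma2\kappa^\pm y+\tfrac73A^2+A^3\big)-G.$$

Letting $P^\pm$ imitate the environment $\mathbf 0$ in (19) gives $U^\pm\ge U(\mathbf 0)-(A^2+A^3)L-G$. We use the upper sign when $y\ge0$ and the lower sign when $y<0$. Together with (21), this yields
$$U(y\mathbf 1)\ge U(\mathbf 0)+L\big((-y)^+/16-5A^2\big)-2G.$$
If $\Phi$ is a uniform angle, then $\mathbb E(-A\cos\Phi)^+=A/\pi$. Hence
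$$\mathbb E\,U(A\cos\Phi\cdot\mathbf 1)\ge U(\mathbf 0)+10^{-5}L-2G.\tag{22}$$

*Step 3: removing the persistence.* Fix an integer $r\ge1$ and let $K=\lceil L^{1/r}\rceil$. For $j=0,\dots,r$, divide $\{1,\dots,K^r\}$ into consecutive blocks of length $K^j$. Give each block $I$ an independent uniform angle $\Phi_I$, and let $\mathbf Y^{(j)}$ equal $A\cos\Phi_I$ on $I$. Days after $L$ are discarded.

The left side of (22) is $\mathbb EU(\mathbf Y^{(r)})$. Since $U$ is affine in each coordinate, $\mathbb EU(\mathbf Y^{(0)})=U(\mathbf 0)$.

To pass from $j$ to $j-1$, divide each block $I$ into $K$ consecutive parts. Draw independent variables $Z_{I,1},\dots,Z_{I,K}$, uniform on $[-\pi,\pi]$. For $i=1,\dots,K$ in this order, move the angle of the $i$th part of every block from $\Phi_I$ to $\Phi_I+Z_{I,i}$ in $N$ equal steps. After these $KN$ steps, all parts have independent uniform angles, so the resulting sequence has the law of $\mathbf Y^{(j-1)}$.

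Apply (20) to one step and take expectations. Suppose that day $l$ lies in the $i$th part of $I$, whose current angle is $\vartheta=\Phi_I+tZ_{I,i}$. Then $|d_l|\le1/N$ and
$$d_l=-\frac AN\,Z_{I,i}\sin\vartheta+O(N^{-2}).$$
Whatever the value of $Z_{I,i}$, the angles
$$\Phi_I+Z_{I,1},\ \dots,\ \Phi_I+Z_{I,i-1},\ \vartheta$$
are independent and uniform modulo $2\pi$. These angles and those of earlier blocks determine $\mathbf y^l$. Hence $Z_{I,i}$ is independent of $\Lambda_l(\mathbf y^l)\sin\vartheta$, and
$$\big|\mathbb E[\Lambda_l(\mathbf y^l)\,d_l]\big|\le CN^{-2}.$$

Each day moves in only $N$ of the $KN$ steps. Summing over the steps gives, for an absolute constant $C_1\ge1$,
$$\mathbb EU(\mathbf Y^{(j-1)})\ge\mathbb EU(\mathbf Y^{(j)})-C_1L/N-KNG.\tag{23}$$

*Step 4: conclusion.* Summing (23) over $j$ and using (22),
$$10^{-5}L\le C_1rL/N+(rKN+2)G.$$
Take $r=\lfloor10^{-5}N/(2C_1)\rfloor$. For $T\ge T_0$ we have $r\ge1$ and $N/C\le r\le N$. Since $K\le2L^{1/r}$, it follows that
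$$G\ge cN^{-2}L^{1-1/r}\ge cT^{-2}L^{1-C/T}.\qquad ∎$$

## Appendix F. Proof of Lemma 4

Subtract from $\mathcal C$ the cost of meeting the whole demand from the reserves. At most $k$ units are stored in interval $1$. The limits on the reserves prevent the total stored energy from increasing afterward. A stored unit saves $1$ if it remains in a battery, and $1+t/N$ if it is delivered in interval $t$. Total savings thus lie in $[0,9]$. The generator's cost and the two lateness costs are at most $2$, $4$ and $3$, so $|\mathcal C|\le9$. Free absorption in interval $1$ makes it feasible to leave either EV unused.

At most one unit can be delivered after EV 1 leaves. The savings are therefore at most $k+(k-1)x+2$. If EV 2 leaves at time $1$, they are at most $k+2x$. When $b=-1$, keeping EV 2 any longer costs $3$, and $(k-1)x+2-3\le2x$. In every case,
$$\mathcal C\ge c^g(k)-k-(1+b)-\lambda x+((x-s)^+)^2.\tag{24}$$

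The right side is minimized at $x=s+\lambda/2$, which is an admissible release time because $N$ is even. Equality holds there if EV 1 stores $\lambda$ units and delivers them on release, while EV 2 stores the other $k-\lambda$. EV 2 delivers its share at time $T$ if $b=1$, and leaves with it at time $1$ if $b=-1$. We take this schedule as $\pi^*$, which proves (17).

With $u=x-s$, inequality (24) gives
$$e\ge(u^+)^2-\lambda u+\lambda^2/4\ge(u^+-\lambda/2)^2,$$
which is (18).

It remains to check (2). Suppose that EV 1 reports $s$ when its deadline is $s'\ne s$. By (17), the oscillation is at most $|s'-s|$. If $s'\le s+\lambda/2$, the waste is $(s'-s)^2\ge|s'-s|/N$. Otherwise it is $\lambda(s'-s)-\lambda^2/4\ge|s'-s|/2$.

Suppose instead that EV 2 misreports. By (17), its availability lowers $\beta$ by $v_2=\frac54-s$ when $k=2$, and by $v_3=2$ when $k=3$. The waste is $v_k$ or $3-v_k$, depending on the direction of the lie, and so is at least $\frac14$. The oscillation is $v_3-v_2\le\frac74$. Since $N\ge8$, (2) holds with $\rho=1/N$. ∎

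## Appendix G. Proof of Lemma 5

Let $X$ have distribution function $F_y$, and define $X'$ by $F_{y'}(X')=F_y(X)$. Obtain $s$ and $s'$ by rounding $X$ and $X'$ up to multiples of $1/N$. Since the densities are affine,
$$X'-X=d\,\frac{X(1-X)}{\varphi_{y'}\big((X+X')/2\big)}.\tag{25}$$
The denominator is at least $\frac12$. Hence $s'-s$ is zero or has the sign of $d$, and $|s'-s|\le|d|/2+1/N$. It follows that $\mathbb E|s'-s|=\sigma|d|\le|d|/4$. Multiplying these two bounds gives the bound on the second moment.

Now fix $s$ and consider the cell $X\in(s-1/N,s]$. By (25), on this cell,
$$|X'-X-d\,w_y(s)|\le\varepsilon:=C(d^2+|d|/N).$$
If $X$ were uniform on the cell, then for every real $v$ the rounding of $X+v$ would have mean $s+v$. Rounding is monotone, so the uniform average of $s'-s$ over the cell is within $\varepsilon$ of $d\,w_y(s)$. In particular, this average is $O(|d|)$.

The true conditional density on the cell is within a factor $1\pm2/N$ of uniform, and $s'-s$ does not change sign. The conditional mean therefore differs from the uniform average by $O(|d|/N)$, which proves the last bound. ∎
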